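\documentclass[10pt,conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{An Elementary Analysis of Hybrid Coding for Two Gaussian Sources on a Gaussian Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Gaussian sources are sent over a two-user Gaussian broadcast channel, with one channel use per source pair and squared error distortion. Soundararajan and Vishwanath showed that hybrid coding is optimal if the sources are independent. For correlated sources they showed that it improves on two separation schemes, in one case only below a signal to noise ratio threshold. This paper gives a short, self-contained proof of these results and removes the threshold. In the converse, the chain rule for an exchangeable sequence takes the place of the general entropy power inequality. In the direct part, a Poisson set of points takes the place of the dithered lattice, so that neither typicality nor any coding theorem is needed.
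\end{abstract}

\section{Introduction}

The capacity region of the Gaussian broadcast channel is classical \cite{Cover,Bergmans}, but separate source and channel coding can be suboptimal on this channel when the sources are correlated. Bross, Lapidoth and Tinguely \cite{BLT} proved that uncoded transmission of a Gaussian pair is optimal at low signal to noise ratio (SNR). Soundararajan and Vishwanath \cite{SV} sent the weak receiver's source uncoded and added a coded layer for the strong receiver. They proved that such hybrid coding is optimal for independent sources, and compared it with two separation schemes for correlated ones. Tian, Diggavi and Shamai \cite{TDS} later determined the distortion region for every correlation.

The known proofs rest on substantial earlier results. The direct part in \cite{SV} needs lattices that are good both for quantization and for decoding in non-Gaussian noise \cite{ELZ,EZ,KZ}. The shortest lattice-free treatment of the coded layer that we know is that of Wilson, Narayanan and Caire \cite{WNC}. It uses joint typicality on continuous alphabets, a covering step and a packing step. The packing step concerns a codeword that was selected by inspecting the codebook, and this dependence needs its own argument \cite{MLK}. The scheme of \cite{TDS} also relies on joint typicality, and that of Song, Chen and Tian \cite{SCT} invokes the Wyner--Ziv and dirty paper coding theorems. The converses in \cite{SV,SCT} follow \cite{Bergmans} in quoting the conditional vector entropy power inequality, whose usual proofs integrate along the heat flow \cite{Stam} or use transport maps \cite{Rioul}. The alternative in \cite{GWSV} differentiates mutual information and estimation error with respect to SNR.

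We replace all of these inputs by two short lemmas, both proved in full. Lemma~\ref{lem:noise} obtains the entropy bound needed in the converse from the fact that conditioning reduces entropy. It works directly in the conditional vector setting, with no derivatives and no limit theorem. Lemma~\ref{lem:poisson} shows that for a Poisson codebook, the mean number of points in a ball controls both the transmitted power and the decoding error. One linear estimation calculation then handles every correlation and yields deterministic codes.

Several ideas are borrowed. The encoder and decoder have the form of the modulo-lattice modulation of Kochman and Zamir \cite{KZ}, with Costa's scaling \cite{Costa}, and a random codebook was substituted for the lattice in \cite{WNC}. The channel output serves as side information, as in \cite{SCT}. Poisson codebooks in Euclidean space were studied by Anantharam and Baccelli \cite{AB}. Letting one Poisson process do both covering and packing is the idea behind the matching lemma of Li and Anantharam \cite{LA}, of which Lemma~\ref{lem:poisson} is a geometric relative. The statement of Lemma~\ref{lem:noise} is a known case of the entropy power inequality. Its proof uses the argument behind Han's inequality \cite{Han}, and its main step is an entropy form of the Gaussian case of Kamath and Nair's data processing inequality for sums \cite{KN}. Our contribution is the resulting proof; all distortion pairs obtained here lie in the region found in \cite{TDS}.

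Section~\ref{sec:model} fixes the model, Section~\ref{sec:outer} proves the outer bound, and Section~\ref{sec:inner} constructs the codes. Section~\ref{sec:conclusions} concludes. Theorems are numbered to match \cite{SV}.

\section{System Model}
\label{sec:model}

All random vectors lie in $\mathbb{R}^n$, and we suppress the block length $n$. The coordinate pairs of the sources $(S_1,S_2)$ are independent and identically distributed (i.i.d.) centered Gaussian pairs, with common variance $\sigma^2>0$ and correlation coefficient $\rho$. An encoder sends $X=f(S_1,S_2)$, where $\E\norm{X}^2\le nP$ and $P>0$. Receiver $k\in\{1,2\}$ sees
\begin{equation*}
Y_k=X+Z_k,
\end{equation*}
where $Z_k\sim\mathcal{N}(0,N_kI)$ is independent of the sources and $0<N_1<N_2$. It outputs $\hat S_k=\phi_k(Y_k)$. The distortion region $\cD$ is the closure of the set of pairs $(D_1,D_2)$ for which some code, of some length, has
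\begin{equation*}
\tfrac1n\E\norm{S_k-\hat S_k}^2\le D_k,\qquad k=1,2.
\end{equation*}

For a nonempty, locally finite set $\Pi\subset\mathbb{R}^n$, let $Q(y)$ be the point of $\Pi$ nearest to $y$, with ties broken lexicographically. Put $y\bmod\Pi=y-Q(y)$. We call a code \emph{hybrid} if
\begin{equation}\label{eq:hybrid}
X=\gamma S_2+\big[(\lambda S_1-\beta S_2)\bmod\Pi\big]
\end{equation}
for some scalars $\gamma,\lambda,\beta$, and $\hat S_2$ is a multiple of $Y_2$. Restricting the definition of $\cD$ to hybrid codes gives $\cD_h\subseteq\cD$. The scheme of \cite{SV} has this form, with $\Pi$ a randomly shifted lattice. Our $\Pi$ will not be a lattice.

The regions to be compared are all built from the quadrants $\cR(\alpha,x)$, $0\le\alpha\le1$, defined by
\begin{align}
D_1&\ge\sigma^2\left[(1-\rho^2)\frac{N_1}{\alpha P+N_1}+\rho^2x\right],\label{eq:R1}\\
D_2&\ge\sigma^2\,\frac{\alpha P+N_2}{P+N_2}.\label{eq:R2}
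\end{align}
The power split $\alpha$ is called $\alpha_1$ in \cite{SV}. Logarithms are to base 2, and $g(v)=\frac n2\log(2\pi ev)$ is the entropy of $\mathcal{N}(0,vI)$. Since Gaussians maximize entropy for a given second moment,
\begin{equation}\label{eq:maxent}
h(U|V)\le g\big(\tfrac1n\E\norm{U-\phi(V)}^2\big)
\end{equation}
for every function $\phi$.

\section{Outer Bound on Distortion Region}
\label{sec:outer}

We need to know how much entropy the weak receiver's extra noise must add. The idea is to write the strong receiver's output as the average of $m$ exchangeable vectors, in such a way that a partial average is distributed as the weak receiver's output.

\begin{lemma}\label{lem:noise}
Suppose that $\E\norm{Y}^2<\infty$ and $h(Y|S)=g(v)$ with $v>0$. If $Z\sim\mathcal{N}(0,tI)$, $t>0$, is independent of $(Y,S)$, then
\begin{equation*}
h(Y+Z|S)\ge g(v+t).
\end{equation*}
\end{lemma}

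\begin{IEEEproof}
Take $u\in(0,v]$ such that $u/(u+t)$ is a rational number $\ell/m$. Let $\xi_1,\dots,\xi_m$ be i.i.d.\ $\mathcal{N}(0,muI)$ and independent of $(Y,S)$, and let $\bar\xi_j$ be the average of the first $j$ of them. Set $G_i=Y+\xi_i-\bar\xi_m$, $a_0=0$, and
\begin{equation*}
a_j=h(G_1,\dots,G_j|S)-h(\xi_1,\dots,\xi_j),\quad 1\le j\le m.
\end{equation*}

Replace each of these two $j$-tuples by its average and its differences from the first entry. The same invertible linear map is applied to both, so the Jacobians cancel. In both tuples the differences are $\xi_i-\xi_1$, $2\le i\le j$. These Gaussian vectors are uncorrelated with $\bar\xi_j$ and $\bar\xi_m$, and hence independent of $(\bar\xi_j,\bar\xi_m,Y,S)$. So their entropy cancels as well, leaving
\begin{equation*}
a_j=h(Y+\bar\xi_j-\bar\xi_m|S)-g(mu/j).
\end{equation*}
In particular $a_j$ is finite. As $\bar\xi_j-\bar\xi_m\sim\mathcal{N}(0,(mu/j-u)I)$ and $mu/\ell=u+t$,
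\begin{equation*}
a_m=g(v)-g(u)\ge0,\qquad a_\ell=h(Y+Z|S)-g(u+t).
\end{equation*}

Given $S$, the $G_i$ are exchangeable. Thus for $1\le j<m$,
\begin{align*}
h(G_{j+1}|G_1,\dots,G_j,S)&\le h(G_{j+1}|G_2,\dots,G_j,S)\\
&=h(G_j|G_1,\dots,G_{j-1},S).
\end{align*}
By the chain rule this says $a_{j+1}-a_j\le a_j-a_{j-1}$. Therefore $a_\ell\ge(\ell/m)a_m\ge0$. Now let $u\uparrow v$.
\end{IEEEproof}

The remaining steps are those of \cite{Bergmans,SV}.

\begin{theorem}\label{thm:outer}
The distortion pair of any code lies in $\cR(\alpha,0)$ for some $\alpha\in[0,1]$. This holds even if Receiver 1 is given $S_2$.
\end{theorem}

\begin{IEEEproof}
We have $g(N_1)=h(Y_1|S_1,S_2)\le h(Y_1|S_2)\le g(P+N_1)$, so $h(Y_1|S_2)=g(\alpha P+N_1)$ for some $\alpha\in[0,1]$. If $|\rho|<1$, then (\ref{eq:maxent}) gives
\begin{equation*}
\frac n2\log\frac{\sigma^2(1-\rho^2)}{D_1}\le I(S_1;Y_1|S_2)=\frac n2\log\frac{\alpha P+N_1}{N_1}.
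\end{equation*}
This is (\ref{eq:R1}) with $x=0$, which is trivial if $|\rho|=1$.

The pair $(S_2,Y_2)$ is distributed as $(S_2,Y_1+Z)$, where $Z\sim\mathcal{N}(0,(N_2-N_1)I)$ is independent of $(S_2,Y_1)$. Lemma~\ref{lem:noise} gives $h(Y_2|S_2)\ge g(\alpha P+N_2)$. Using (\ref{eq:maxent}) for $h(S_2|Y_2)$ and for $h(Y_2)$, we get
\begin{equation*}
\frac n2\log\frac{\sigma^2}{D_2}\le I(S_2;Y_2)\le\frac n2\log\frac{P+N_2}{\alpha P+N_2},
\end{equation*}
which is (\ref{eq:R2}).
\end{IEEEproof}

The union of these quadrants over the compact range of $\alpha$ is closed, so the bound passes to limits of codes.

\begin{corollary}\label{cor:outer}
$\cD\subseteq\bigcup_{\alpha\in[0,1]}\cR(\alpha,0)$.
\end{corollary}

\section{Achievable Distortion Region}
\label{sec:inner}

One construction serves for both independent and correlated sources, so we give it first. We say that a random vector $H$, defined for each $n$, \emph{has power} $a$ if
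\begin{equation*}
\E\left|\tfrac1n\norm{H}^2-a\right|\to0\quad\text{as }n\to\infty.
\end{equation*}
By the Cauchy--Schwarz inequality, adding a vector of power zero does not change the power.

Fix $p>0$. Let $\Pi$ be a homogeneous Poisson process in $\mathbb{R}^n$, independent of the sources and noises. Choose its intensity so that the mean number of points in a ball of radius $r$ is
\begin{equation*}
\mu(r)=\left(\frac{r^2}{np}\right)^{n/2}.
\end{equation*}

\begin{lemma}\label{lem:poisson}
Let $T$ be a function of the sources, and let $C=T\bmod\Pi$.
\begin{enumerate}
\item[(a)] $C$ is independent of the sources and noises and has power $p$.
\item[(b)] Let $W$ be a function of $C$, the sources and the noises, with power $w<p$. Put $\hat W=(Q(T)+W)\bmod\Pi$. Then $\hat W-W$ has power zero.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Condition on the sources and noises. Then $T-\Pi$ has the same law as $\Pi$, and $C$ is its almost surely unique point nearest the origin. This proves independence. Since $\Pr(\norm{C}>r)=e^{-\mu(r)}$, the variable $\norm{C}^2/n$ is distributed as $p\Gamma^{2/n}$, with $\Gamma$ exponential of mean one. For $n\ge2$ we have $\Gamma^{2/n}\le1+\Gamma$, so $C$ has power $p$ by dominated convergence.

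(b) Condition on $C$ as well. This fixes $Q(T)$ and $W$. The other points of $\Pi$ form a Poisson process of unchanged intensity outside the ball of radius $\norm{C}$ about $T$. (This is lack of memory: seen from $T$, the points have independent uniform directions, and their values of $\mu(\text{distance})$ are unit-rate Poisson arrival times.)

The event $\mathcal{E}=\{\hat W\ne W\}$ requires one of these other points to lie within distance $\norm{W}$ of $Q(T)+W$. Its conditional probability is therefore at most $\mu(\norm{W})$. For any fixed $w'\in(w,p)$,
\begin{equation*}
\Pr(\mathcal{E})\le\Pr(\norm{W}^2>nw')+(w'/p)^{n/2}\to0.
\end{equation*}
Since $Q(T)\in\Pi$, we always have $\norm{\hat W}\le\norm{W}$. Hence
\begin{align*}
\tfrac1n\E\norm{\hat W-W}^2&\le\tfrac4n\E\big[\norm{W}^2\mathbf{1}_{\mathcal{E}}\big]\\
&\le4\,\E\left|\tfrac1n\norm{W}^2-w\right|+4w\Pr(\mathcal{E}),
\end{align*}
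which tends to zero.
\end{IEEEproof}

By (a), the power of a fixed linear combination of $S_1,S_2,Z_k$ and $C$ can be computed like a scalar variance, with $C$ treated as a variable of variance $p$ uncorrelated with the rest. Indeed, such a combination is $H+bC$, where $H$ has i.i.d.\ centered Gaussian coordinates and is independent of $C$. The law of large numbers applies to $\norm{H}^2/n$, and the cross term vanishes because $\E[\langle H,C\rangle^2]=O(n)$. Below, ``uncorrelated'' refers to this scalar calculation.

\begin{proposition}\label{prop:inner}
Let $x_*=N_1/(P+N_1)$. For every $\rho$ and every $\alpha\in[0,1]$, we have $\cR(\alpha,x_*)\subseteq\cD_h$.
\end{proposition}

\begin{IEEEproof}
Since $\cD_h$ is closed, we may assume $\alpha>0$. Take $0<p<\alpha P$ and set
\begin{equation*}
\gamma=\frac{\sqrt{(1-\alpha)P}}{\sigma},\qquad\kappa=\frac{p}{p+N_1}.
\end{equation*}
With a constant $\lambda$ to be chosen below, the encoder forms
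\begin{equation*}
T=\lambda S_1-\kappa\gamma S_2,\quad C=T\bmod\Pi,\quad X=\gamma S_2+C.
\end{equation*}
The input $X$ has power $P'=(1-\alpha)P+p<P$.

\emph{Receiver 2} outputs $\gamma\sigma^2Y_2/(P'+N_2)$. Its error has power
\begin{equation}\label{eq:err2}
\sigma^2\,\frac{p+N_2}{P'+N_2}.
\end{equation}

\emph{Receiver 1} starts from the linear estimate $cY_1$, where $c=\rho\gamma\sigma^2/(P'+N_1)$. The error $\Delta=S_1-cY_1$ has power
\begin{equation*}
\delta=\sigma^2\left[1-\rho^2+\rho^2\,\frac{p+N_1}{P'+N_1}\right]>0,
\end{equation*}
whatever the value of $\lambda$. The vector $F=C-\kappa(C+Z_1)$ has power $\kappa N_1<p$. It is uncorrelated with $S_1$, $S_2$ and $C+Z_1$, and hence with $\Delta$. Pick $w\in(\kappa N_1,p)$ and choose $\lambda$ so that $\kappa N_1+\lambda^2\delta=w$. Then $W=F-\lambda\Delta$ has power $w$. Substituting $Q(T)=T-C$ gives
\begin{equation*}
Q(T)+W=(\lambda c-\kappa)Y_1.
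\end{equation*}
So the receiver can compute $\hat W=[(\lambda c-\kappa)Y_1]\bmod\Pi$, and it outputs
\begin{equation*}
\hat S_1=cY_1-\frac{\lambda\delta}{w}\hat W.
\end{equation*}
By Lemma~\ref{lem:poisson}(b), its error has the same power as $\Delta+(\lambda\delta/w)W$, namely
\begin{equation}\label{eq:err1}
\delta-\frac{\lambda^2\delta^2}{w}=\frac{\delta\kappa N_1}{w}.
\end{equation}

\emph{Fixing the codebook.} Consider the absolute deviations of $\norm{X}^2/n$, $\norm{S_2-\hat S_2}^2/n$ and $\norm{S_1-\hat S_1}^2/n$ from $P'$, (\ref{eq:err2}) and (\ref{eq:err1}). The mean of their sum tends to zero. For each $n$, fix a realization of $\Pi$ for which the conditional mean is no larger. The resulting deterministic codes have the form (\ref{eq:hybrid}) and meet the power constraint for large $n$. Their distortions converge to (\ref{eq:err1}) and (\ref{eq:err2}).

Finally, let $w\uparrow p$, so that (\ref{eq:err1}) tends to $\delta N_1/(p+N_1)$, and then let $p\uparrow\alpha P$. The limiting pair is the corner of $\cR(\alpha,x_*)$.
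\end{IEEEproof}

\subsection{Independent Gaussian Sources}

For independent sources the two bounds meet.

\begin{theorem}
If $\rho=0$, then $\cD_h=\cD=\bigcup_{\alpha\in[0,1]}\cR(\alpha,0)$.
\end{theorem}

\begin{IEEEproof}
When $\rho=0$, the set $\cR(\alpha,x)$ does not depend on $x$. Apply Corollary~\ref{cor:outer} and Proposition~\ref{prop:inner}.
\end{IEEEproof}

Let $\cD_u$ be the region attained by the uncoded inputs $X=(\sqrt{\alpha P}\,S_1+\sqrt{(1-\alpha)P}\,S_2)/\sigma$, $0\le\alpha\le1$.

\begin{theorem}
If $\rho=0$, then $\cD_u\subsetneq\cD$.
\end{theorem}

\begin{IEEEproof}
All variables are jointly Gaussian, so linear decoders are optimal. They give equality in (\ref{eq:R2}), together with
\begin{equation*}
\frac{D_1}{\sigma^2}=\frac{(1-\alpha)P+N_1}{P+N_1}.
\end{equation*}
For $0<\alpha<1$ this exceeds $N_1/(\alpha P+N_1)$, since cross-multiplying leaves a difference of $\alpha(1-\alpha)P^2$. Raising $\alpha$ increases $D_2$, and lowering it increases $D_1$. So the corner of $\cR(\alpha,0)$ is not in $\cD_u$.
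\end{IEEEproof}

\subsection{Correlated Gaussian Sources}

Both separation schemes of \cite{SV} work at the broadcast rates
\begin{equation*}
R_1=\frac12\log\frac{\alpha P+N_1}{N_1},\qquad R_2=\frac12\log\frac{P+N_2}{\alpha P+N_2},
\end{equation*}
and both describe $S_2$ at rate $R_2$, with $D_2=\sigma^22^{-2R_2}$. Scheme A spends $R_1$ on $S_1$, with $D_1=\sigma^22^{-2R_1}$. Scheme B spends it on $S_1-\rho S_2$, with $D_1=\sigma^2(1-\rho^2)2^{-2R_1}+\rho^2D_2$. At power split $\alpha$, their regions are thus $\cR(\alpha,x_A)$ and $\cR(\alpha,x_B)$. The region obtained in \cite{SV} for the lattice hybrid scheme is $\cR(\alpha,x_L)$. Here
\begin{equation*}
x_A=\frac{N_1}{\alpha P+N_1},\quad x_B=\frac{\alpha P+N_2}{P+N_2},\quad x_L=\frac{\alpha P+N_1}{P+N_1}.
\end{equation*}

\begin{theorem}
For every $\rho$, every $P>0$, every $\alpha\in[0,1]$ and each $x\in\{x_A,x_B,x_L\}$,
\begin{equation*}
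\cR(\alpha,x)\subseteq\cR(\alpha,x_*)\subseteq\cD_h.
\end{equation*}
If $\rho\ne0$, the first inclusion is strict for $x_A$ when $\alpha<1$, for $x_B$ always, and for $x_L$ when $\alpha>0$.
\end{theorem}

\begin{IEEEproof}
Compare each value with $x_*=N_1/(P+N_1)$. We have $x_A\ge x_*$, with equality only at $\alpha=1$, and $x_L\ge x_*$, with equality only at $\alpha=0$. Also $x_B\ge N_2/(P+N_2)>x_*$. The second inclusion is Proposition~\ref{prop:inner}.
\end{IEEEproof}

The comparisons in \cite{SV} are made with $x_L$ in place of $x_*$, and can be read from the same formulas. We always have $x_L\le x_B$. The inequality $x_L<x_A$ means $(\alpha P+N_1)^2<N_1(P+N_1)$, that is, $\alpha^2P/N_1<1-2\alpha$. This is the SNR threshold of \cite{SV}.

\section{Conclusions}
\label{sec:conclusions}

The hybrid coding results of \cite{SV} follow from two elementary facts. The entropy increments of an exchangeable sequence do not increase, and a ball of small Poisson mean is probably empty. Together they give the optimal region for independent sources. For correlated sources they give the region of \cite{SV} and both separation comparisons, with no condition on the SNR. The codebook has no algebraic structure, and we do not claim that the scheme is optimal when $\rho\ne0$; the optimal region in that case is given in \cite{TDS}.

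\end{document}
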